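# Global Length Bounds and Exponentially Long Paths for Trust Region Subproblems of Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** At a feasible point of a variational inequality problem, we consider the trust region subproblem with $m$ linearized constraints in $\mathbb R^n$ and a symmetric positive definite matrix. We ask how far its solution travels as the radius grows. The known estimate of the step by the optimal value function remains true, with the same constant, when the step is replaced by the length of this path. The radius, however, does not control the length. Even for the identity matrix and an affine strongly monotone mapping, the ratio of length to step can be exponential in $\min\{n,m\}$. For the identity matrix, the worst ratio has order $\sqrt m$ in $\mathbb R^3$. It has order $\sqrt{n\log(1/\delta)}$ when $n\ge3$, $m$ is unrestricted, and the constraint gradients have the $\delta$-distance property with $\delta\le\min\{1/n,2^{-20}\}$.

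**Keywords:** variational inequality, trust region subproblem, optimal value function, solution path, path length.

## 1. Introduction and symbols

Trust region methods control a step by changing the radius of a subproblem [1]. For a variational inequality problem (*VIP*), the subproblem can be formed by linearizing the constraints [2]. Zhao and Huang [3] showed that its optimal value gives a global error bound at feasible points, for every radius. We study the curve on which the solutions for all these radii lie.

The *VIP* asks for $x^*\in S$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad \forall y\in S,$$
where $S=\{y\in\mathbb R^n\mid c_i(y)\le0,\ i=1,\dots,m\}$ and the $c_i$ are convex and continuously differentiable. For $x\in S$ and $\Delta>0$, let
$$S(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\},$$
$$\Phi(x,\Delta)=\max_{y\in S(x),\ \|y-x\|\le\Delta}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\Big\}.$$
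The norm is Euclidean. The matrix $B(x)$ is symmetric, with eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The maximizer is $y^*(x,\Delta)$, and $\lambda_0^*$ is a multiplier of the radius constraint. Put $y^*(x,0)=x$ and
$$r=\|y^*(x,\Delta)-x\|\le\Delta,\qquad \ell=\text{length of the curve }\rho\mapsto y^*(x,\rho),\ \ 0\le\rho\le\Delta .$$

The error bound of [3] rests on the estimate [3, Theorem 2]
$$\Phi(x,\Delta)\ge\big(\tfrac12\lambda_{\min}+\lambda_0^*\big)r^2. \tag{1}$$
Thus both the optimal value and the radius bound the chord $r$, whatever the constraints are. *Do they also bound the arc $\ell$?* The arc is the distance covered by a method that follows the solution continuously while the radius changes.

In general the curve is a Tikhonov regularization path. For $B(x)=I$ it is part of the projection arc used in projected searches [4]. Torralba [5] and Bolte and Pauwels [6] constructed convex functions whose Tikhonov paths have infinite length. Steepest descent curves behave differently: their length is bounded in terms of the dimension and the diameter [7], and square-root bounds are known for quadratics [8].

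For polyhedral data, earlier work counts segments. The count can be exponential for parametric linear programs and for regularization paths [9–11], and it was conjectured in [12] to be polynomial for the projection arc. A large number of segments does not make a path long, and we know of no earlier determination of the worst length under linear constraints.

We show that the optimal value does bound the arc (Theorem 1), and that the radius does not, even up to a factor polynomial in $n$ and $m$ (Theorem 4). Theorems 2 and 3 bound $\ell/r$ in terms of the constraints. Theorem 5 and Corollary 1 show how far these bounds are attained.

Throughout, $x\in S$ is fixed, $g=F(x)$, $B=B(x)$, and
$$P=S(x)-x=\{d\mid\langle a_i,d\rangle\le b_i\ \text{for all } i\},\qquad b_i\ge0.$$
Constraints with zero gradient are omitted, and the others are scaled so that $\|a_i\|=1$. Following [13, 14], let $\delta\in(0,1]$ be the least nonzero distance from a vector $a_i$ to a subspace spanned by some of the $a_j$. If there are no $a_i$, put $\delta=1$. The data have the *$\delta_0$-distance property* if $\delta\ge\delta_0$.

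Finally, $\Lambda(n,m)$ is the supremum of $\ell/r$ over all subproblems with $n$ variables, at most $m$ constraints, $B=I$ and $r>0$. We assume $r>0$ below, since otherwise $\ell=0$.

## 2. Properties of the solution path

Let $q(d)=\langle g,d\rangle+\frac12\langle Bd,d\rangle$. For $\mu\ge0$, let $d(\mu)$ minimize $q(d)+\frac\mu2\|d\|^2$ over $P$. Equivalently, $d(\mu)\in P$ and
$$\langle g+(B+\mu I)d(\mu),\,e-d(\mu)\rangle\ge0,\quad\forall e\in P. \tag{2}$$

**Lemma 1** The function $d$ is Lipschitz continuous, and $\|d(\mu)\|$ is nonincreasing with limit $0$. Moreover,
$$y^*(x,\Delta)=x+d(\lambda_0^*),\qquad \ell=\int_{\lambda_0^*}^\infty\|d'(\mu)\|\,d\mu .$$

*Proof.* Let $\mu>\nu\ge0$, $d=d(\mu)$ and $e=d(\nu)$. Adding the two inequalities (2) gives
$$\lambda_{\min}\|e-d\|^2\le\langle\mu d-\nu e,e-d\rangle=\tfrac{\mu-\nu}2\big(\|e\|^2-\|d\|^2\big)-\tfrac{\mu+\nu}2\|e-d\|^2 .$$
Hence $\|d\|\le\|e\|$ and $\|e-d\|\le(\mu-\nu)\|d(0)\|/\lambda_{\min}$. Testing (2) with $0\in P$ gives $\|d(\mu)\|\le\|g\|/\mu$.

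By continuity there is a $\mu\ge0$ with $\|d(\mu)\|\le\Delta$ and $\mu(\Delta-\|d(\mu)\|)=0$. For such $\mu$, the point $d(\mu)$ minimizes $q$ over $P\cap\{\|d\|\le\Delta\}$, and these $\mu$ are the multipliers $\lambda_0^*$. In the same way, $x+d(\mu)=y^*(x,\|d(\mu)\|)$ for every $\mu$. So the two curves differ by a monotone change of parameter. ∎

For a nonempty face $G$ of $P$, let $E_G$ be the set of $\mu\ge\lambda_0^*$ such that $d(\mu)$ is in the relative interior of $G$. These sets partition $[\lambda_0^*,\infty)$. Let $W_G$ be the subspace parallel to $G$, and let $\Pi_G$ be the orthogonal projection onto it. Let $p_G$ be the point of least norm in the affine hull of $G$. Put
$$B_G=\Pi_GB|_{W_G},\qquad q_G=\Pi_G(g+Bp_G),\qquad \omega(\mu)=-\langle d(\mu),d'(\mu)\rangle .$$

**Lemma 2** For almost every $\mu\in E_G$,
$$d=p_G-(B_G+\mu I)^{-1}q_G,\qquad d'=-(B_G+\mu I)^{-1}\Pi_Gd. \tag{3}$$
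Furthermore,
$$(\mu+\lambda_{\min})\|d'\|^2\le\omega\ \text{ a.e.},\qquad \int_{\lambda_0^*}^\infty\omega\,d\mu=\frac{r^2}2,\qquad \int_{\lambda_0^*}^\infty\mu\,\omega\,d\mu=\Phi(x,\Delta). \tag{4}$$
Consequently, for every measurable $E\subset[\lambda_0^*,\infty)$,
$$\int_E\|d'\|\,d\mu\le r\Big(\frac12\int_E\frac{d\mu}{\mu+\lambda_{\min}}\Big)^{1/2}. \tag{5}$$

*Proof.* On $E_G$, (2) gives
$$\Pi_G\big(g+(B+\mu I)d\big)=0. \tag{6}$$
Since $d-p_G\in W_G$ and $p_G\perp W_G$, this is the first formula of (3). It can be differentiated at every nonisolated point of $E_G$ where $d'$ exists, which gives the second formula.

In particular $d'\in W_G$ and $\omega=\langle(B_G+\mu I)d',d'\rangle$. This proves the inequality in (4). By (6), the derivative of $q(d(\mu))$ is $\mu\omega$, and that of $\frac12\|d(\mu)\|^2$ is $-\omega$. Both functions tend to $0$, and $\Phi(x,\Delta)=-q(d(\lambda_0^*))$. This gives the two integrals. Finally, (5) follows from (4) and the Cauchy–Schwarz inequality. ∎

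The next theorem replaces the chord in (1) by the arc.

**Theorem 1** For all $x\in S$ and $\Delta>0$,

1) $\Phi(x,\Delta)\ge\big(\frac12\lambda_{\min}+\lambda_0^*\big)\ell^2$;

2) $\ell\le r\Big(1+\sqrt{\frac12\ln\Theta}\Big)$, where $\displaystyle\Theta=\frac{\Phi(x,\Delta)+\frac12\lambda_{\min}r^2}{(\lambda_0^*+\lambda_{\min})\,r^2}\ge\frac{\ell^2}{r^2}\ge1$.

*Proof.* Put $\Psi=\Phi(x,\Delta)+\frac12\lambda_{\min}r^2$. By (4), for $\nu\ge\lambda_0^*$,
$$\int_\nu^\infty\|d'\|\,d\mu\le\int_\nu^\infty\frac{\sqrt{(\mu+\lambda_{\min})\omega}}{\mu+\lambda_{\min}}\,d\mu\le\Big(\frac{\Psi}{\nu+\lambda_{\min}}\Big)^{1/2}.$$
The choice $\nu=\lambda_0^*$ gives $\ell^2\le\Theta r^2$. Since $r\le\ell$, it also gives 1).

Now choose $\nu$ with $\nu+\lambda_{\min}=\Psi/r^2$. The part of the path with $\mu\ge\nu$ has length at most $r$. Applying (5) to $[\lambda_0^*,\nu]$ gives 2). ∎

## 3. Global length bounds

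In this section we bound $\ell/r$ independently of $F(x)$ and $\Delta$. We first need a proximity lemma. It is a form of [14, Lemma 2], which goes back to [15], and we include a proof.

**Lemma 3** Let $d,e\in P$. Let $\xi=\sum_j\lambda_ja_j$, where $\lambda_j\ge0$ and the sum is over constraints active at $d$. Let $\xi'$ be in the normal cone of $P$ at $e$. If a constraint $i$ in the sum is not active at $e$, then
$$\delta\lambda_i\le\|\xi-\xi'\|.$$

*Proof.* Let $L$ be the span of all the $a_j$. Consider the vectors $v\in L$ such that each $\langle a_j,v\rangle$ is zero or has the sign of $\langle a_j,e-d\rangle$. They form a pointed polyhedral cone, which contains the projection of $e-d$ onto $L$. Since $\langle a_i,e-d\rangle<0$, some extreme ray of this cone has a unit generator $v$ with $\langle a_i,v\rangle<0$.

The $a_j$ orthogonal to $v$ span $L\cap v^\perp$. Hence $\langle a_i,v\rangle\le-\delta$. Also, $\langle a_j,v\rangle\le0$ if $j$ is active at $d$, and $\langle a_j,v\rangle\ge0$ if $j$ is active at $e$. Therefore $\langle\xi,v\rangle\le-\delta\lambda_i$ and $\langle\xi',v\rangle\ge0$. ∎

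The next proof divides the path according to the constraints that have become permanently active. This idea comes from the variable fixing arguments of Tardos [16] and of Vavasis and Ye [17].

**Theorem 2** For all $x\in S$ and $\Delta>0$, and for any number of constraints,
$$\ell\le r\Bigg(2+\sqrt{\frac n2\ln\frac{6n^2}{\delta}+\frac12\ln(1+\kappa)}\Bigg).$$

*Proof.* Let $\mu_0=\max\{\lambda_0^*,\lambda_{\max}\}$. For $\mu\ge\mu_0$, let $J(\mu)$ be the set of constraints that are active at $d(\nu)$ for every $\nu\in[\mu_0,\mu]$. Let
$$W(\mu)=\{v\mid\langle a_i,v\rangle=0,\ i\in J(\mu)\},$$
and let $\chi(\mu)$ be the norm of the projection of $g$ onto $W(\mu)$. The subspaces $W(\mu)$ increase with $\mu$. Hence the set where $\chi>0$ is a union of at most $n$ intervals, on each of which $\chi$ is constant.

The vector $\xi(\mu)=-g-(B+\mu I)d(\mu)$ is normal to $P$ at $d(\mu)$. For $\mu_0\le\nu\le\mu$ we have
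$$\|\xi(\nu)+g\|\le2\mu r,\qquad\text{and so}\qquad\|\xi(\mu)-\xi(\nu)\|\le4\mu r .$$
Write $\xi(\mu)$ as a nonnegative combination of at most $n$ active $a_i$. By Lemma 3, each coefficient with $i\notin J(\mu)$ is at most $4\mu r/\delta$. Projecting onto $W(\mu)$ removes the other terms. Therefore
$$\chi(\mu)\le2\mu r+\frac{4n\mu r}\delta\le\frac{6n\mu r}\delta. \tag{7}$$

If $\mu\in E_G$ and $\mu\ge\mu_0$, then $W_G\subset W(\mu)$. By (6), $\mu\|\Pi_Gd\|\le\chi(\mu)+\lambda_{\max}r$. Thus (3) gives
$$\|d'(\mu)\|\le\frac{\chi(\mu)+\lambda_{\max}r}{\mu^2}\quad\text{for almost every }\mu\ge\mu_0. \tag{8}$$

Let $E=[\lambda_0^*,\mu_0]\cup\{\mu\ge\mu_0\mid\mu\le n\chi(\mu)/r\}$. On an interval where $\chi$ is a positive constant, (7) confines the second set to $[\delta\chi/(6nr),\,n\chi/r]$. Hence
$$\int_E\frac{d\mu}{\mu+\lambda_{\min}}\le\ln(1+\kappa)+n\ln\frac{6n^2}\delta,$$
and (5) bounds the length over $E$.

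Outside $E$ we integrate (8). The term $\chi/\mu^2$ contributes at most $r/n$ on each of the at most $n$ intervals. The other term contributes at most $\lambda_{\max}r/\mu_0\le r$. The length outside $E$ is therefore at most $2r$. ∎

There is also a bound that involves no condition number.

**Theorem 3** Let $\phi$ be the number of nonempty faces of $S(x)$, including $S(x)$ itself. Then $\ell\le r\sqrt{n\phi}$ for all $\Delta>0$. If $B(x)$ is a multiple of the identity, then $\ell\le r\sqrt\phi$.

*Proof.* Fix a face $G$. Let $\beta_j$ be the distinct eigenvalues of $B_G$, and let $q_{G,j}$ be the corresponding components of $q_G$. Omit the zero components and put
$$\zeta_j(\mu)=\frac{\|q_{G,j}\|}{\beta_j+\mu},\qquad Z_{G,j}=\zeta_j(E_G)\subset(0,\infty).$$
By (3), almost everywhere on $E_G$,
$$\|d'\|\le\sum_j|\zeta_j'|,\qquad\omega=\sum_j\zeta_j|\zeta_j'| .$$
Each $\zeta_j$ is strictly decreasing. Writing $|Z|$ for Lebesgue measure, we get
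$$\int_{E_G}|\zeta_j'|\,d\mu=|Z_{G,j}|,\qquad\int_{E_G}\zeta_j|\zeta_j'|\,d\mu=\int_{Z_{G,j}}\zeta\,d\zeta\ge\tfrac12|Z_{G,j}|^2 .$$
Summing over all pairs $(G,j)$ and using (4), we obtain
$$\ell\le\sum|Z_{G,j}|,\qquad\sum|Z_{G,j}|^2\le r^2 .$$
There are at most $n\phi$ pairs, and at most $\phi$ if $B$ is a multiple of the identity. The Cauchy–Schwarz inequality completes the proof. ∎

## 4. Long paths

In this section we construct paths on which one coordinate oscillates $N$ times with amplitude of order $1$, while the norm stays of order $\sqrt N$.

By (5), this requires the multiplier to cross a number of orders of magnitude proportional to $N$. To achieve that with few constraints, we make the path run through one polyhedron many times, at successively smaller sizes. Reusing a polyhedron is familiar from deformed products [18] and extended formulations [19], and widely separated scales are used for central paths in [20]. Here the construction must also keep the amplitude fixed and the norm small.

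For $v=(s,u,z,f)\in\mathbb R^4$ and $\pi=(\tau,\beta,\sigma)$, put
$$h_\pi(v)=\tau f+u+\sigma z-\beta s .$$
Let $z_l=1$ for odd $l$, and $z_l=0$ for even $l$.

Let $N\ge2$ be even. A polyhedral cone $C$, whose points are written $(v,w)$ with $v\in\mathbb R^4$, is a *zigzag cone of order $N$* if there are numbers $\tau_l$ and points
$$(v_l,w_l)\in C,\qquad v_l=(1,u_l,z_l,f_l),\qquad l=1,\dots,N,$$
with the following properties.

(a) We have $1\le u_1<\dots<u_N$, $\ f_1>\dots>f_N>0$, $\ 1\le\tau_1<\dots<\tau_N$, and $\tau_lf_l+u_l+z_l\le3N$ for all $l$.

(b) For every $l$ and every $\sigma\in[0,1]$, we have $h_\pi(v)\ge0$ on $C$ when $\pi=(\tau_l,\ \tau_lf_l+u_l+\sigma z_l,\ \sigma)$.

(c) For every real $u$, we have $((1,u,0,f),0)\in C$ for all sufficiently large $f$.

The component $w$ may be absent.

**Lemma 4** For every even $N\ge2$ there is a zigzag cone of order $N$ in $\mathbb R^4$ defined by $2N$ inequalities.

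*Proof.* Take $u_l=2l$, $f_l=4^{-l}$ and $\tau_l=4^l$. Then (a) holds, because $2N+2\le3N$. Define $C$ by the inequalities in (b) with $\sigma=0$ and $\sigma=1$. They are affine in $\sigma$, so (b) holds. Property (c) holds since $\tau_l>0$.

For the parameter $\pi$ that belongs to $l$ and $\sigma$,
$$h_\pi(v_j)=4^{l-j}-1+2(j-l)+\sigma(z_j-z_l).$$
This is zero for $j=l$ and positive for $j>l$. For $i=l-j\ge1$ it is at least $4^i-2i-2\ge0$. Hence every $v_j$ is in $C$. ∎

**Lemma 5** Let $C$ be a zigzag cone of order $N$, and let $K\ge2$ be an integer. Then there is a zigzag cone of order $KN$ with $4$ more variables and $8K$ more inequalities.

*Proof.* Put $U=3N$ and $\Omega=[1,\tau_N]\times[0,U]\times[0,1]$. This box contains all the parameters in (b). Choose $H\ge1$ such that $|h_\pi(v_l)|\le H$ for all $\pi\in\Omega$ and all $l$. Then choose
$$0<\gamma<\min\Big\{\frac{f_N}{f_1},\ \frac{\tau_1}{\tau_N},\ \frac{f_N}{KU+H^K}\Big\},$$
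and define the linear map $A(s,u,z,f)=(s,\,u+Us,\,z,\,\gamma f)$.

Let $C'$ consist of the points $(v',(v,w))$ such that $(v,w)\in C$ and
$$h_\pi(A^{-i}v')\ge H^i\,h_\pi(v),\qquad i=0,\dots,K-1, \tag{9}$$
for the eight vertices $\pi$ of $\Omega$. Since $h_\pi$ is affine in $\pi$, (9) then holds for all $\pi\in\Omega$.

For $j=0,\dots,K-1$ and $l=1,\dots,N$, assign to the index $jN+l$ the point
$$\big(A^jv_l,\ H^{-j}(v_l,w_l)\big)$$
and the number $\gamma^{-j}\tau_l$. The second component of this point is in $C$, because $C$ is a cone. For this point, (9) reads
$$h_\pi(A^{j-i}v_l)\ge H^{i-j}h_\pi(v_l).$$
The left side equals $\tau\gamma^{j-i}f_l+u_l+(j-i)U+\sigma z_l-\beta$. There are three cases.

- If $j=i$, the two sides are equal.
- If $j>i$, the left side is at least $u_l+U-\beta\ge1$, and the right side is at most $1$.
- If $j<i$, the left side is at least $f_N/\gamma-KU\ge H^K$, and the right side is at most $H^K$.

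So all $KN$ points belong to $C'$.

We have $A^jv_l=(1,\,u_l+jU,\,z_l,\,\gamma^jf_l)$, and $z_{jN+l}=z_l$ because $N$ is even. The orderings in (a) follow from $1\le u_l\le U$ and the choice of $\gamma$. The last expression in (a) is now at most $U+jU\le3KN$.

Let $\pi=(\tau_l,\beta,\sigma)$ be a parameter in (b) for $C$. On $C'$ we have $h_\pi(v)\ge0$, so (9) gives
$$h_{(\gamma^{-j}\tau_l,\ \beta+jU,\ \sigma)}(v')=h_\pi(A^{-j}v')\ge0 .$$
This is (b) for the index $jN+l$.

Finally, if $(v,w)=0$ and $v'=(1,u,0,f)$, then (9) holds for large $f$. This is (c). ∎

We now turn a zigzag cone into a projection arc.

**Lemma 6** Suppose that a zigzag cone of order $N$ in $\mathbb R^{n+1}$ is defined by $m-1$ inequalities. Then there are a polyhedron $P\subset\mathbb R^n$ defined by $m$ inequalities with $0\in P$, a vector $p$, and times $0<t_1<\dots<t_N$, such that the projection $\Gamma(t)$ of $tp$ onto $P$ satisfies
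$$\|\Gamma(t)\|^2\le13N\quad(t\ge0),\qquad|\Gamma_2(t_l)-z_l|\le\tfrac14\quad(l=1,\dots,N). \tag{10}$$
Here $\Gamma_2$ is the second coordinate of $\Gamma$.

*Proof.* Put $U=3N$ and
$$Q=\{(u,z,f,w)\mid((1,u,z,f),w)\in C,\ f\ge f_N\}.$$
It contains the points $(u_l,z_l,f_l,w_l)$. By (c), choose $f_0$ with $(-U,0,f_0,0)\in Q$. Choose $\varepsilon>0$ such that
$$\varepsilon^2\big((f_l-f_0)^2+\|w_l\|^2\big)\le\tfrac1{16}\quad\text{for all }l. \tag{11}$$
Let $P$ be the image of $Q$ under the affine bijection
$$(u,z,f,w)\mapsto d=\Big(\frac{u+U}{\sqrt U},\ z,\ \varepsilon(f-f_0),\ \varepsilon w\Big).$$
Then $0\in P$. Let $p=-e_3/\varepsilon$, where $e_3$ is the third unit vector. The point $\Gamma(t)$ minimizes $tf+\frac12\|d\|^2$ over $P$, and this function equals
$$\psi_t(u,z,f)+\frac{\varepsilon^2}2\big((f-f_0)^2+\|w\|^2\big),\qquad\psi_t=tf+\frac{(u+U)^2}{2U}+\frac{z^2}2 .$$

Put $\theta_l=(u_l+U)/U\in[1,2]$ and $t_l=\theta_l\tau_l$. These times increase with $l$. Apply (b) with $\sigma=z_l/\theta_l$. On $Q$ we obtain
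$$\begin{aligned}\psi_{t_l}(u,z,f)-\psi_{t_l}(u_l,z_l,f_l)&\ge\theta_l\big[\tau_l(f-f_l)+(u-u_l)+\sigma(z-z_l)\big]+\tfrac12(z-z_l)^2\\&\ge\tfrac12(z-z_l)^2 .\end{aligned}$$
Compare the minimizer for $t=t_l$ with $(u_l,z_l,f_l,w_l)$. By (11), its coordinate $z$ satisfies $(z-z_l)^2\le1/16$.

For any $t\ge0$, compare the minimizer with $(u_N,z_N,f_N,w_N)$. Since $f\ge f_N$ on $Q$, we get $\|\Gamma(t)\|^2\le4U+\frac1{16}\le13N$. ∎

Any polyhedron $P\ni0$, vector $p$ and time $T>0$ define a *VIP*. Take $S=P$, with affine constraint functions, and
$$F(y)=y-Tp,\qquad B=I,\qquad x=0. \tag{12}$$
The mapping is strongly monotone and Lipschitz continuous, and the solution $x^*=\Gamma(T)$ is a *KKT* point. So all the hypotheses of the error bound in [3] hold.

For (12) we have $d(\mu)=\Gamma(T/(1+\mu))$. If $\Delta\ge\|x^*\|$, then $y^*(x,\Delta)=x^*$, we may take $\lambda_0^*=0$, and $\ell$ is the length of $\Gamma$ on $[0,T]$. With the data of Lemma 6 and $T=t_N$, (10) gives $r\ge3/4$ and
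$$\frac\ell r\ge\frac{(N-1)/2}{\sqrt{13N}}\ge\frac{\sqrt N}{4\sqrt{13}}>\frac{\sqrt N}{15}. \tag{13}$$

**Theorem 4** Let $k\ge1$ and $K\ge2$ be integers, and let $n\ge4k-1$. There is a problem of the form (12) in $\mathbb R^n$, with at most $8kK$ affine constraints and $x\ne x^*$, such that for all $\Delta\ge\|x-x^*\|$,
$$r=\|x-x^*\|,\qquad\ell>\frac{K^{k/2}}{11}\,r .$$

*Proof.* Start from Lemma 4 with order $2K$, and apply Lemma 5 $k-1$ times. This gives a zigzag cone of order $N=2K^k$ in $\mathbb R^{4k}$ with $8kK-4K$ inequalities. Apply Lemma 6 and (13), noting that $\sqrt2/(4\sqrt{13})>1/11$. Any further coordinates are left unconstrained, with zero components in $p$. ∎

**Corollary 1** Let $m\ge1$ and $j=\min\{n,m\}$.

1) $\displaystyle\frac1{11}\Big\lfloor\frac{2m}j\Big\rfloor^{\frac12\lfloor j/16\rfloor}\le\Lambda(n,m)\le\Big(\frac{\mathrm e\,m}j\Big)^{j/2}$. In particular, $\ln\Lambda(n,m)$ has exact order $j\ln(2m/j)$ as $j\to\infty$.

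2) For each $n\ge3$ there are constants $c_n,C_n>0$ such that
$$c_n\,m^{\frac12\lfloor(n+1)/4\rfloor}\le\Lambda(n,m)\le C_n\,m^{\frac12\lfloor n/2\rfloor}.$$
In particular, $\Lambda(3,m)$ has exact order $\sqrt m$.

3) $\Lambda(2,m)\le1+2\pi$.

*Proof.* 1) The affine hull of a face is determined by at most $j$ constraints. Hence $\phi\le\sum_{i\le j}\binom mi\le(\mathrm e\,m/j)^j$, and Theorem 3 gives the upper bound. For $j\ge16$, apply Theorem 4 with $k=\lfloor j/16\rfloor$ and $K=\lfloor2m/j\rfloor$. For $j<16$, use $\Lambda\ge1$.

2) For large $m$, apply Theorem 4 with $k=\lfloor(n+1)/4\rfloor$ and $K=\lfloor m/(8k)\rfloor$. For the upper bound, intersect $P$ with a simplex whose interior meets every face. By the upper bound theorem [21], for fixed $n$ a polytope in $\mathbb R^n$ with $O(m)$ facets has $O(m^{\lfloor n/2\rfloor})$ faces. Now apply Theorem 3.

3) The path follows the ray through $-g$ for as long as that ray stays in $P$, and afterwards it lies in the boundary of $P$. Its norm increases strictly whenever it moves. So the second part is a simple arc in the boundary of the planar convex set $P\cap\{\|d\|\le r\}$, whose perimeter is at most $2\pi r$. ∎

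The arcs of Theorem 4 have at least $2K^k-1$ segments, and they are unchanged when $P$ is cut by a large box. So they also contradict the conjecture in [12]. In view of [9–11], the new point is their length rather than this count.

We next show that the logarithmic bounds of Theorems 1 and 2 have the right order.

**Theorem 5**

1) For $n\ge3$ and $0<\delta_0\le2^{-20}$, there is a problem (12) in $\mathbb R^n$ with $\delta\ge\delta_0$ such that, for $\Delta\ge\|x^*\|$,
$$\ell\ge\frac r{150}\sqrt{n\log_2(1/\delta_0)}>0 .$$
Hence, if also $\delta_0\le1/n$, the worst ratio $\ell/r$ for $B=I$ and $\delta\ge\delta_0$ has exact order $\sqrt{n\ln(1/\delta_0)}$.

2) In $\mathbb R^3$ there are problems (12) with arbitrarily large $\Theta$ such that $\ell\ge\frac r{34}\sqrt{\log_2\Theta}$.

*Proof.* Apply Lemma 6 to the cone of Lemma 4. We may take $f_0=2N$ and $\varepsilon=1/(8N)$. The normals of $P\subset\mathbb R^3$ are then multiples of
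$$D(1,\sigma,4^l)^T\quad(\sigma\in\{0,1\},\ 1\le l\le N)\qquad\text{and}\qquad D(0,0,1)^T,$$
where $D=\operatorname{diag}(\sqrt{3N},1,8N)$.

Before multiplication by $D$, these are integer vectors of norm at most $2\cdot4^N$. A nonzero Gram determinant of integer vectors is at least $1$. So after normalization, each nonzero distance in the definition of $\delta$ is at least $(2\cdot4^N)^{-3}$. Multiplication by $D$ reduces this by at most its condition number $8N$. Thus
$$\delta\ge2^{-6N-6}/N\ge2^{-10N}.$$

1) Let $N$ be the largest even integer not exceeding $\frac1{10}\log_2(1/\delta_0)$. Then $N\ge2$, $N\ge\frac1{20}\log_2(1/\delta_0)$ and $\delta\ge\delta_0$.

Take the product of $b=\lfloor n/3\rfloor\ge n/5$ copies of $P$, and leave any further coordinates free. The normals of different factors are orthogonal, so $\delta$ is unchanged. Use the direction $(p,\eta p,\dots,\eta^{b-1}p)$, completed by zeros, with $\eta=t_1/(2t_N)$, and take $T=t_N/\eta^{b-1}$. The projection arc is
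$$\big(\Gamma(t),\Gamma(\eta t),\dots,\Gamma(\eta^{b-1}t)\big).$$
Its components perform the oscillations in (10) during disjoint time intervals. Hence $\ell\ge b(N-1)/2$ and $r\le\sqrt{13Nb}$. This gives $\ell/r\ge\sqrt{bN}/15$, which is the claimed bound. The matching upper bound is Theorem 2.

2) Use a single copy, with $T=t_N\le2\cdot4^N$, $\Delta\ge\|x^*\|$ and $\lambda_0^*=0$. Then $\Phi(x,\Delta)\le Tf_0\le4N\cdot4^N$ and $r\ge3/4$. So $\Theta\le8N\cdot4^N\le2^{5N}$, and (13) gives the bound. Since $\Theta\ge\ell^2/r^2$, it tends to infinity with $N$. ∎

The dependence on $\kappa$ in Theorem 2 cannot be dropped, even for simple bounds on the variables.

**Corollary 2** For every $k\ge1$ there is an affine strongly monotone *VIP* in $\mathbb R^{20k-1}$ whose constraints are upper bounds on distinct coordinates, so that $\delta=1$, and for which $\ell>2^{k/2}r/11>0$ for a suitable feasible point, radius and symmetric positive definite matrix $B$.

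*Proof.* Take the example of Theorem 4 with $K=2$ and $n=4k-1$. Write $P=\{d\mid Md\le b\}$ with $16k$ rows, repeating rows if necessary. Use the variables $y=(d,e)$, the constraints $e\le\eta b$, and the point $x=0$. For $\eta,R>0$, define $B$ and $F$ by
$$\langle By,y\rangle=\|d\|^2+\|e\|^2+R\|e-\eta Md\|^2,\qquad F(y)=By-(Tp,0).$$

Fix $\mu\ge0$. As $R\to\infty$, the minimizer that defines the path at $\mu$ converges to the minimizer under the additional constraint $e=\eta Md$. As $\eta\to0$, the latter converges to $(\Gamma(T/(1+\mu)),0)$.

Apply this at the finitely many values $\mu=T/t_l-1$, the last of which is $0$. The estimate in Theorem 4 is strict, and it uses only the points of the path at these values. So it persists for small $\eta$, then large $R$, and any sufficiently large radius. ∎

## 5. Conclusion

The optimal value function bounds the whole path of the trust region subproblem, with the constant that was known for a single step. The radius does not: the path can be exponentially longer than the distance from the current point to the solution.

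For $B=I$, we determined the order of the worst ratio in three dimensions, its order in terms of $n$ and $\delta$ when $n\ge3$ and $\delta$ is small, and the order of its logarithm for large $\min\{n,m\}$. By Theorem 2, the exponential examples with $B=I$ necessarily have doubly exponentially small $\delta$. For fixed $n\ge4$, the two exponents in Corollary 1, part 2), differ, and we have not determined the exact one.
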